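# ON THE CONVERSE OF THE POINTWISE RATE THEOREM FOR KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smoothness of a density at a point gives a rate for the bias of a kernel estimate there. We prove an almost everywhere converse. The distribution on $\mathbb R^d$ is arbitrary and may have a singular component. The kernel is either Gaussian or any bounded radial kernel with compact support.

Fix $\theta>0$, and suppose that the bias at bandwidth $h$ is $O(h^\theta)$ at each point of a bounded measurable set $E$. Then, outside a subset of arbitrarily small measure, the density agrees on $E$ with a Hölder–Zygmund function of order $\theta$. Moreover, the bias divided by $h^\theta$ can have a nonzero limit on a subset of positive measure only if $\theta$ is an even integer, and the limit is then the classical one. Thus a fractional order of unbiasedness is exact only on a null set.

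Some condition on the kernel is necessary. On the line, for the kernels $c\exp(-|u|^a)$ and $0<\theta\le2$, the smoothness conclusion holds for all distributions if and only if $a>1$.

## 1. Introduction

Let

$$X_1,\ X_2,\ \dots,\ X_n \tag{1.1}$$

be independent observations from a probability distribution $F$ on $\mathbb R^d$, with empirical distribution $F_n$. No condition is put on $F$, and $f$ denotes the density of its absolutely continuous component.

By a kernel we mean a real Borel function $K$ with integral one, such that $|K|$ is majorized by a bounded, integrable, decreasing function of $|u|$. For any function $A$ put $A_h(u)=h^{-d}A(u/h)$. The estimate and its bias are

$$p_{n,h}(x)=\int K_h(x-u)\,dF_n(u), \tag{1.2}$$

$$b(x,h)=\mathbf E\,p_{n,h}(x)-f(x)=K_h*F(x)-f(x). \tag{1.3}$$

At almost every $x$ the bias tends to zero with $h$, and the variance is $O(1/(nh^d))$. Hence a bound

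$$b(x,h)=O(h^\theta),\qquad h\to0, \tag{1.4}$$

gives, with $h_n=n^{-1/(2\theta+d)}$,

$$\mathbf E\,|p_{n,h_n}(x)-f(x)|^2=O\big(n^{-2\theta/(2\theta+d)}\big). \tag{1.5}$$

ROSENBLATT (1956) and PARZEN (1962) obtained (1.4) for integer $\theta$ from the existence of derivatives. ARIMOTO (1972) obtained fractional $\theta$ from Lipschitz conditions at the single point $x$. For more recent sufficient conditions see GACH, NICKL and SPOKOINY (2013) and SKORSKI (2019). In ARIMOTO's terminology, with his parameter $\lambda$ equal to $1/h$, the order of unbiasedness is defined by the existence of a finite limit

$$\gamma=\lim_{h\to0}h^{-\theta}|b(x,h)|, \tag{1.6}$$

and $\gamma^2$ is the contribution of the bias to the asymptotic mean square error.

We ask whether smoothness is necessary for (1.4), and whether $\gamma$ can differ from zero for a fractional $\theta$. At a single point there is no rigidity. A symmetric kernel does not see the odd part of $F$ about $x$, and a cusp $|u-x|^\theta$ can produce $\gamma\ne0$.

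On a set $E$ of positive measure we answer both questions, for the Gaussian kernel, for every radial kernel with compact support, and for a further class on the line (Theorem 1). Smoothness of $f$ relative to $E$ is necessary, apart from a subset of small measure. For each fractional $\theta$, the quotient $h^{-\theta}b(x,h)$ can have a finite nonzero limit only on a null set. The latter statement resembles MARSTRAND's (1964) theorem on densities of measures. For the Laplace kernel, on the other hand, the smoothness conclusion is false (Theorem 2).

Converse theorems in $L^p$ norm are well known (KERKYACHARIAN and PICARD 1993), but they use the bias on the whole space. Here $E$ may have no interior, and nothing is known about the bias off $E$. For the uniform kernel on the line, $K_h*F$ is a symmetric difference quotient of the distribution function. That case belongs to the theory of MARCINKIEWICZ and ZYGMUND (1936), STEIN and ZYGMUND (1964) and ASH (1967). Their method uses identities among finitely many values of a primitive. These are not available for a general kernel, or for averages over balls when $d\ge2$, and we know of no earlier converse in these cases.

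For differences of functions which are assumed to be globally Hölder continuous, bounds of the type (2.3) below were proved by LLORENTE and NICOLAU (2014) and CASTRO, LLORENTE and NICOLAU (2018).

Our main device is to average over bandwidths, as in WIENER's (1932) Tauberian theory. We show that this turns every compactly supported radial kernel into one whose Fourier transform has compact support, whatever the zeros of its Mellin transform may be.

## 2. Main Results

Fix $\theta>0$. Let $\Lambda^\theta$ be the class of bounded continuous functions whose differences of order $\lfloor\theta\rfloor+1$ with step $u$ are uniformly $O(|u|^\theta)$. For $\theta=\nu+q$, with $\nu$ an integer and $0<q<1$, these are the bounded $C^\nu$ functions whose derivatives of order $\nu$ satisfy a Lipschitz condition of order $q$. Put

$$\mathcal MA(z)=\int|u|^zA(u)\,du,\qquad m=\mathcal MK,\qquad S=\{-\eta\le\operatorname{Re}z\le\theta+\eta\}. \tag{2.1}$$

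Here $\eta=1/4$, except that a smaller positive $\eta$ is allowed in case (C) below.

We call $\theta$ *saturated* if it is an even integer and $m(\theta)\ne0$. In that case $c_\theta$ denotes the positive constant $\Delta^{\theta/2}|u|^\theta$, where $\Delta$ is the Laplacian. Every fractional $\theta$, and every $\theta$ below the order of the kernel, is unsaturated.

**THEOREM 1.** *Suppose that*

(i) *the kernel $K$ is of one of the following kinds:*

- (A) *$K$ is radial and has compact support;*
- (B) *$K$ is the standard Gaussian density;*
- (C) *$d=1$, $K$ is even, $K(u)=O(|u|^{-1-\alpha})$ for some $\alpha>\theta+\eta$, and for some $c>0$ and $\tau<\pi/2$,*

$$|m(z)|\ge c\,e^{-\tau|\operatorname{Im}z|},\qquad z\in S, \tag{2.2}$$

*and that*

(ii) *$F$ is a probability distribution for which (1.4) holds at each point of a bounded measurable set $E$, not necessarily uniformly.*

*Then the following hold.*

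(a) *For every $\varepsilon>0$ there are a compact $E'\subset E$ with $|E\setminus E'|<\varepsilon$ and a function $g\in\Lambda^\theta$ such that $f=g$ on $E'$.*

(b) *If $\theta$ is unsaturated, then for almost every $x\in E$,*

$$\int_h^1\frac{b(x,t)}{t^\theta}\,\frac{dt}t=O\Big(\sqrt{\log\tfrac1h\ \log\log\log\tfrac1h}\Big),\qquad h\to0. \tag{2.3}$$

(c) *If $\theta$ is saturated, then $g$ can be chosen so that, at almost every $x\in E'$, its derivatives of order $\theta-1$ are differentiable and*

$$\lim_{h\to0}\frac1{\log(1/h)}\int_h^1\frac{b(x,t)}{t^\theta}\,\frac{dt}t=\frac{m(\theta)}{c_\theta}\,\Delta^{\theta/2}g(x). \tag{2.4}$$

In (A) the kernel may change sign and need not be continuous. Case (C) contains the kernels $c\exp(-|u|^a)$ with $a>1$, by Stirling's formula, since for them $m(z)=\Gamma((1+z)/a)/\Gamma(1/a)$. For $\theta<1$ it also contains the Fejér kernel, for which

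$$m(z)=\frac{2\,\Gamma(1+z)\sin(\pi z/2)}{\pi z(1-z)}.$$

For $d=1$ and $\theta=2$, the right side of (2.4) is the familiar $\frac12g''(x)\int u^2K(u)\,du$.

The exponent in (a) cannot be raised, since every density in $\Lambda^\theta$ satisfies (1.4) for a compactly supported kernel of order greater than $\theta$. Statement (a) is only a necessary condition, as it does not restrict $F$ off $E'$.

**COROLLARY 1.** *Let $K$ satisfy (i). Assume also that $K$ is a nonincreasing function of $|u|$, or is Lipschitz with compact support. Then Theorem 1 remains true with (1.5) in place of (1.4).*

Indeed, (1.5) gives $b(x,h_n)=O(h_n^\theta)$, and $h_n/h_{n+1}=1+O(1/n)$, where $1/n\le h_n^\theta$. In the first case $h^dK_h*F(x)$ is nondecreasing in $h$. In the second case, for $h_{n+1}\le h\le h_n$, the difference $K_h-K_{h_n}$ is $O(n^{-1}h^{-d})$ and is supported in a ball of radius $O(h)$. In both cases (1.4) follows almost everywhere on $E$.

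**COROLLARY 2.** *Assume (i) and (ii), and let $\theta$ be unsaturated. Then, for almost every $x\in E$, the quotient $h^{-\theta}b(x,h)$ has no limit other than zero. If in addition $K$ is continuous or $F$ is absolutely continuous, then for almost every $x\in E$,*

$$\liminf_{h\to0}\frac{|b(x,h)|}{h^\theta}=0,\qquad \liminf_{n\to\infty}\ n^{2\theta/(2\theta+d)}\inf_{h>0}\mathbf E\,|p_{n,h}(x)-f(x)|^2=0. \tag{2.5}$$

*In that case the constant $\gamma$ of (1.6) is zero at almost every point of $E$ where it exists.*

A nonzero limit would make the integral in (2.3) of order $\log(1/h)$. Under the additional assumption $b(x,h)$ is continuous in $h$. A positive lower bound for $h^{-\theta}|b(x,h)|$ would then force a constant sign, with the same contradiction. Finally, choose $h_i\to0$ and positive $\varepsilon_i\to0$ with $|b(x,h_i)|\le\varepsilon_ih_i^\theta$. For $n_i=\lceil\varepsilon_i^{-2}h_i^{-2\theta-d}\rceil$, the mean square error at bandwidth $h_i$ is

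$$O(\varepsilon_i^2h_i^{2\theta})=o\big(n_i^{-2\theta/(2\theta+d)}\big).$$

We turn to the proof of Theorem 1. Write $MF$ for the Hardy–Littlewood maximal function, which is finite almost everywhere. If $A$ has an integrable radially decreasing majorant, then $|A|_t*F\le C\,MF$, and $A_t*F\to f\int A$ almost everywhere (STEIN 1970, Chapter III).

Since $b(x,h)$ is bounded for $h$ away from zero, all but an arbitrarily small part of $E$ is covered by a compact set $E_0\subset E$ on which

$$MF(x)<\infty,\qquad |b(x,h)|\le C_0h^\theta\quad\text{for all }h>0. \tag{2.6}$$

(The second condition defines a measurable set, whose complement is the projection of a Borel set.) We fix such an $E_0$. Auxiliary functions may be complex valued, and at the end $g$ is replaced by its real part.

**LEMMA 1.** *Let $A$ be continuous, radial and integrable, with $\int A=0$. Suppose that $\mathcal MA=mH$ on the imaginary axis, where $H$ is holomorphic near $S$ and $|H(z)|\le B(1+|z|)^{-2}$ on $S$. Then there is a function $\rho$ with*

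$$|\rho(s)|\le CB\min(s^\eta,s^{-\theta-\eta}),\qquad\int_0^\infty s^\theta\rho(s)\,\frac{ds}s=H(\theta), \tag{2.7}$$

*such that*

$$A_t*F(x)=\int_0^\infty b(x,ts)\,\rho(s)\,\frac{ds}s,\qquad x\in E_0,\ t>0. \tag{2.8}$$

*In particular, $|A_t*F|\le CBt^\theta$ on $E_0$.*

*Proof.* Put $\rho(s)=(2\pi i)^{-1}\int H(z)s^{-z}dz$, the integral being taken along any vertical line in $S$. The two edges of $S$ give the bound in (2.7). Mellin inversion gives $\int s^z\rho(s)\,ds/s=H(z)$ inside $S$.

The radial functions $A$ and $\int K_s\,\rho(s)\,ds/s$ have the same transform $\mathcal M$ on the imaginary axis. The second function is continuous for $u\ne0$. Indeed, after multiplication by $|u|^d$ it is a convolution, in the variable $\log|u|$, of a bounded function with an integrable one. Hence the two functions agree at every $u\ne0$.

For $x\in E_0$ we have $MF(x)<\infty$. So $F$ has no atom at $x$, and Fubini's theorem gives

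$$A_t*F(x)=\int_0^\infty K_{ts}*F(x)\,\rho(s)\,\frac{ds}s.$$

This is (2.8), because $\int\rho(s)\,ds/s=H(0)=0$. ∎

The next lemma moves the zeros of a bounded holomorphic function from a right half-plane to a left one. We use the standard facts on Blaschke products and outer functions (GARNETT 1981, Chapter II).

**LEMMA 2.** *Let $m_0\not\equiv0$ be bounded and holomorphic in $\operatorname{Re}z>-3/4$, and let $c\ge2\theta+2$. Put $S'=\{-1/2\le\operatorname{Re}z\le\theta+1/2\}$. There is a bounded holomorphic function $R$ in $\operatorname{Re}z<c$ such that $|R|\le C|m_0|$ on $S$, and whose zeros, with multiplicity, are exactly the zeros of $m_0$ in $S'$.*

*Proof.* We may assume $|m_0|\le1$. By the Blaschke condition, the zeros $z_n\in S'$ satisfy $\sum(1+|z_n|)^{-2}<\infty$. So there are Blaschke products $B_+$ in $\operatorname{Re}z>-3/4$ and $B_-$ in $\operatorname{Re}z<c$ with exactly these zeros.

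Let $z_n^+$ and $z_n^-$ be the reflections of $z_n$ in the respective boundary lines. Since $c\ge2\theta+2$, we have $|z-z_n^+|\le|z-z_n^-|$ for $z\in S$. Hence $|B_-|\le|B_+|$ on $S$.

The function $\omega=-\log|m_0/B_+|$ is nonnegative, and it is harmonic inside $S'$. Since $m_0/B_+$ is bounded and not identically zero, $\int\omega(iy)(1+y^2)^{-1}dy<\infty$. By Harnack's inequality,

$$\omega(z)\le C\omega(iy)\qquad\text{for }z\in S,\ |y-\operatorname{Im}z|\le1.$$

Let $O$ be the outer function in $\operatorname{Re}z<c$ with $|O(c+iy)|=e^{-D\omega(iy)}$. For $z\in S$, the Poisson kernel of this half-plane is bounded below on $|y-\operatorname{Im}z|\le1$. So, if $D$ is large, $-\log|O|\ge\omega$ on $S$. Take $R=B_-O$. ∎

The following inequality is of a type which, for trigonometric polynomials, goes back to Privalov (see BARY 1964).

**LEMMA 3.** *For every $\varepsilon>0$ there are a compact $E_1\subset E_0$ with $|E_0\setminus E_1|<\varepsilon$ and a constant $C$ such that every polynomial $P$ of degree at most $n$ satisfies*

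$$|P(z)|\le e^{Cn|z-x|}\sup_{E_0}|P|,\qquad x\in E_1,\ z\in\mathbb C^d. \tag{2.9}$$

*Proof.* First let $d=1$ and $|E_0|>0$. Let $\mu$ be the equilibrium measure of $E_0$, and put

$$V(z)=\int\log|z-u|\,d\mu(u)-\log\operatorname{cap}E_0.$$

By Frostman's theorem, $V\ge0$ everywhere and $V=0$ on $E_0$ outside a polar set, hence almost everywhere on $E_0$. By the Bernstein–Walsh inequality, $|P|\le e^{nV}\sup_{E_0}|P|$ (RANSFORD 1995, Chapters 3 and 5). At a point where $V(x)=0$,

$$V(x+it)=\frac12\int\log\Big(1+\frac{t^2}{(x-u)^2}\Big)d\mu(u)\le\pi t\,M\mu(x).$$

If $|z-x|=t$, then $V(z)\le V(\operatorname{Re}z+it)\le CV(x+it)$, by monotonicity in $|\operatorname{Im}z|$ and Harnack's inequality. So (2.9) holds at almost every $x\in E_0$, with a finite constant depending on $x$.

For general $d$, apply this to the sections of $E_0$ parallel to the first axis. The least admissible constant is a Borel function of $x$, since countably many polynomials and points suffice to compute it. It is therefore bounded on a compact subset of nearly full measure. On that subset,

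$$|P(x+\zeta_1e_1)|\le e^{Cn|\zeta_1|}\sup_{E_0}|P|,\qquad\zeta_1\in\mathbb C.$$

Repeat the argument with this subset, the second axis and the polynomial $P(\cdot+\zeta_1e_1)$. After $d$ steps we obtain (2.9). ∎

For the Gaussian kernel we use instead a form of the two-constants theorem.

**LEMMA 4.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $W$ is entire on $\mathbb C^d$, $|W|\le1$ on $E_0$, and the real ball $B(y,r)$ satisfies $|B(y,r)\setminus E_0|\le\delta r^d$, then*

$$\log^+|W(y)|\le\varepsilon\sup_{z\in\mathbb C^d,\ |z-y|\le r}\log^+|W(z)|.$$

*Proof.* By scaling take $r=1$, and call the supremum $T$. By polar coordinates, some diameter $\{y+se:|s|<1\}$ meets the complement of $E_0$ in length at most $\delta'=C\delta^{1/d}$.

The function $v(\zeta)=\log^+|W(y+\zeta e)|$ is subharmonic in the unit disc. Comparison with harmonic measure in each half-disc gives

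$$v(\zeta)\le CT\min\big(1,\ |\zeta|+\delta'/|\operatorname{Im}\zeta|\big).$$

Average this over the circle $|\zeta|=\sqrt{\delta'}$. We obtain $v(0)\le\varepsilon T$ when $\delta$ is small. ∎

We can now pass from bounds on $E_0$ to bounds in full neighbourhoods of its points. Put $p=\theta$ if $\theta$ is saturated. Otherwise let $p$ be an even integer greater than $\theta+1$.

**LEMMA 5.** *There is a radial function $L$, with integral one and an integrable radially decreasing majorant, which has the following properties. Define $\psi$ by $\psi_t=-t\,\partial L_t/\partial t$. Then $L$ and $\psi$ are smooth with bounded derivatives, and:*

(α) *Lemma 1 applies to $A=\Delta^{p/2}L$, with $H(\theta)\ne0$. If $\theta$ is saturated, then $H(\theta)=c_\theta/m(\theta)$.*

(β) *For almost every $x\in E_0$ and every $j\ge0$,*

$$\sup_{|y-x|<t\le1}t^{\,j-\theta}\,|\nabla^j(\psi_t*F)(y)|<\infty. \tag{2.10}$$

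*Proof.* Only small $t$ need be considered in (2.10). We shall use Parseval's formula for a radial function $A$, in the form

$$\mathcal MA(z)=\frac{2^{z+1}\,\Gamma((z+d)/2)}{\Gamma(d/2)\,\Gamma(-z/2)}\int_0^\infty\hat A(r)\,r^{-z-1}\,dr. \tag{2.11}$$

For the functions below it holds for $-d<\operatorname{Re}z<0$ and extends by analytic continuation. The factor before the integral grows at most polynomially in $S$. Its zeros are simple and lie at $0,2,4,\dots$

*Case (A).* Let $K$ vanish for $|u|>r$. Let $\Pi(z)$ be the product of the factors $z-j$, taken over the positive even integers $j\in S'$ with $m(j)=0$. All these $j$ are less than $p$. Apply Lemma 2 to

$$m_0(z)=r^{-z}m(z)/\Pi(z),\qquad c=2\theta+p+2.$$

Each of the points $0$, $p$ and $\theta-p$ either lies outside $S'$ or is not a zero of $m$. So $R$ does not vanish at these points. Define

$$Q(z)=\frac{R(z)\,R(z+p)}{R(0)\,R(p)}\cdot\frac{c^2}{(c-z)^2}.$$

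This function is holomorphic and $O((1+|z|)^{-2})$ in $\operatorname{Re}z\le\theta+1$. Its inverse Mellin transform $\kappa$ vanishes for $s<1$, as is seen by moving the line of integration to the left. Thus

$$Q(z)=\int_1^\infty s^z\kappa(s)\,\frac{ds}s,\qquad\kappa(s)=O(s^{-\theta-1}).$$

Choose a radial Schwartz function $\varphi$ such that $\hat\varphi$ is nonnegative, equals one near the origin and vanishes outside the unit ball. Put

$$L=\int_1^\infty\varphi_s\,\kappa(s)\,\frac{ds}s. \tag{2.12}$$

Then $\int L=Q(0)=1$, and $L$ has the required majorant. Both $\hat L$ and $\hat\psi$ are bounded and vanish outside the unit ball. Moreover,

$$\mathcal M\psi(z)=-z\,Q(z)\,\mathcal M\varphi(z),\qquad\mathcal M(\Delta^{p/2}L)(z)=Q(z-p)\,\mathcal M(\Delta^{p/2}\varphi)(z). \tag{2.13}$$

Both $Q(z)$ and $Q(z-p)$ contain the factor $R(z)$, and $R/m_0$ is bounded and has no zeros in $S$. The functions $\mathcal M\varphi$ and $\mathcal M(\Delta^{p/2}\varphi)$ decrease rapidly in $S$ and vanish at the zeros of $\Pi$. Hence Lemma 1 applies to both $\psi$ and $\Delta^{p/2}L$.

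If $\theta$ is saturated, integration by parts gives $\mathcal M(\Delta^{p/2}\varphi)(\theta)=c_\theta$, so $H(\theta)=c_\theta/m(\theta)$. Suppose that $\theta$ is unsaturated. By (2.11) and $\hat\varphi\ge0$, the only zeros of $\mathcal M(\Delta^{p/2}\varphi)$ on $(0,p)$ are simple zeros at the even integers. If $\theta$ is one of them, then $m(\theta)=0$, and the zero is cancelled by $\Pi$. Since $R(\theta-p)\ne0$, we get $H(\theta)\ne0$. This proves (α).

The function $W=\psi_t*F$ is entire, and $|W(z)|\le Ct^{-d}e^{|z|/t}$. By Lemma 1, $|W|\le Ct^\theta$ on $E_0$. Let $E_0\subset B(0,r_1)$. On $|z|\le r_1+2$, the Taylor polynomial of $W$ of degree $n$ differs from $W$ by at most

$$C\,2^{-n}\,t^{-d}\,e^{(2r_1+4)/t}.$$

For $n=\lceil D/t\rceil$, with $D$ large and fixed, this is at most $t^\theta$ for all $t\le1$. Lemma 3, applied to this polynomial, gives $|W(z)|\le Ct^\theta$ for $x\in E_1$ and $|z-x|\le2t$. Cauchy's estimates give (2.10) on $E_1$. Since $|E_0\setminus E_1|$ is arbitrarily small, (β) follows.

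*Case (B).* Take a smooth $\kappa\ge0$, supported in $[1,2]$, with $\int\kappa(s)\,ds/s=1$. Put

$$L=\frac2{\log2}\int_1^2\int_1^{\sqrt2}K_{sr}\,\frac{dr}r\,\kappa(s)\,\frac{ds}s.$$

Then $\mathcal ML=Qm$, where $Q$ is entire, positive on the real axis and rapidly decreasing in vertical strips, with $Q(0)=1$. The heat equation $\Delta K_t=t^{-1}\partial K_t/\partial t$ gives

$$\mathcal M(\Delta^{p/2}L)(z)=Q(z-p)\,z(z-2)\cdots(z-p+2)\,m(z).$$

Every positive even integer is saturated for this kernel, so $H(\theta)\ne0$. Its value in the saturated case follows by integration by parts. This proves (α).

For (β) we iterate an interpolation inequality, as is done in observability estimates for the heat equation (APRAIZ, ESCAURIAZA, WANG and ZHANG 2014). Put $w_t=(K_{\sqrt2t}-K_t)*F$. By (2.6), $|w_t|\le C_1t^\theta$ on $E_0$. Also

$$w_{\sqrt2t}=(K_t+K_{\sqrt2t})*w_t,\qquad\psi_t*F=-\frac2{\log2}\int_1^2w_{st}\,\kappa(s)\,\frac{ds}s. \tag{2.14}$$

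Let $x$ be a density point of $E_0$. Write $W_t=w_t/(C_1t^\theta)$, and define

$$N(t)=\sup_{y\in\mathbb R^d}\Big\{\log^+|W_t(y)|-\frac{|y-x|^2}{16t^2}\Big\}.$$

Since $|w_t|\le Ct^{-d}$, we have $0\le N(t)\le C\log(2/t)$ for $t\le1$. The first identity in (2.14), with a Gaussian integration, gives

$$\log^+|W_{\sqrt2t}(z)|\le N(t)+C\big(1+|z-x|^2/t^2\big),\qquad z\in\mathbb C^d. \tag{2.15}$$

Given $\varepsilon>0$, Lemma 4 applies with $r=t+|y-x|$ whenever $r$ is at most some $r_0=r_0(x,\varepsilon)$. It yields

$$\log^+|W_{\sqrt2t}(y)|\le\varepsilon\big\{N(t)+C'+C'|y-x|^2/t^2\big\},$$

where $C'$ does not depend on $\varepsilon$. Fix $\varepsilon\le1/2$ with $\varepsilon C'\le1/32$. If $r>r_0$ and $t$ is small, the left side is at most $C\log(2/t)\le|y-x|^2/(32t^2)$. Hence

$$N(\sqrt2\,t)\le\tfrac12N(t)+1$$

for all small $t$. By iteration, $N(t)\le2+2^{-j}N(2^{-j/2}t)$. Letting $j\to\infty$ gives $N(t)\le2$. Now (2.10) follows from (2.15), (2.14) and Cauchy's estimates.

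*Case (C).* Fix an integer $N\ge\theta+1$, and put

$$\hat L(\xi)=e^{-|\xi|}\sum_{j=0}^N\frac{|\xi|^j}{j!},\qquad\text{so that}\qquad\hat\psi(\xi)=\frac{|\xi|^{N+1}e^{-|\xi|}}{N!}.$$

The function $L$ is a linear combination of the functions $\operatorname{Re}(1+iu)^{-j-1}$, and $L^{(i)}(u)=O(|u|^{-2-i})$.

For $A=L^{(p)}$, the integral in (2.11) equals

$$\pm\frac{\Gamma(N+1+p-z)}{N!\,(p-z)}.$$

If $p=\theta$, the pole is cancelled by the factor before the integral. By Stirling's formula and (2.2), Lemma 1 applies. Since $m$ has no zeros in $S$, an unsaturated $\theta$ is not an even integer, and so $H(\theta)\ne0$. The value in the saturated case again follows by integration by parts.

For $A=\psi(\cdot+s)+\psi(\cdot-s)$, the integral in (2.11) equals

$$\frac{\Gamma(N+1-z)}{N!}\,\big\{(1+is)^{z-N-1}+(1-is)^{z-N-1}\big\}.$$

In $S$ this is bounded by a polynomial in $|z|$ times $e^{-(\pi/2-|s|)|\operatorname{Im}z|}$. Fix $0<\delta<\pi/2-\tau$. Lemma 1 applies uniformly for $|s|\le\delta$. So $w_t=\psi_t*F$ satisfies

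$$|w_t(y+u)+w_t(y-u)|\le Ct^\theta,\qquad y\in E_0,\ |u|\le\delta t. \tag{2.16}$$

We now use the reflection argument of MARCINKIEWICZ and ZYGMUND. Let $x$ be a density point of $E_0$, let $t$ be small, and let $|y-x|\le3t$. There is $u\in(0,\delta t)$ such that $y+u$ and $y+2u$ both lie in $E_0$. Apply (2.16) at $y+u$, and also at $y+2u$ with zero increment. This gives $|w_t(y)|\le Ct^\theta$. Since $t^{-N-1}w_t(y)$ is harmonic in $(y,t)$, interior estimates give (2.10). ∎

The last lemma rests on the law of the iterated logarithm for the Zygmund class (MAKAROV 1985; ANDERSON and PITT 1989). Write $\ell(h)$ for the square root in (2.3). The law states that if $Z\in\Lambda^1(\mathbb R)$, then $Z(x+h)-Z(x)=O(h\,\ell(h))$ as $h\downarrow0$, for almost every $x$.

**LEMMA 6.** *Let $v_t$, $0<t\le1$, be a measurable family of $C^2$ vector fields on $\mathbb R^d$ with $|\nabla^iv_t|\le Ct^{-i}$ for $i=0,1,2$. Then, for almost every $x$,*

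$$\int_h^1\operatorname{div}v_t(x)\,dt=O(\ell(h)).$$

*Proof.* Let $v_t^k$ be the $k$-th component, and put $Z=\int_0^1v_t^k\,dt$. The second differences of $Z$ with step $h$ are at most $C\int_0^1\min(1,h^2/t^2)\,dt\le Ch$. Splitting the integral at $t=h$ also gives

$$\frac{Z(x+he_k)-Z(x)}h=\int_h^1\partial_kv_t^k(x)\,dt+O(1).$$

Apply the quoted law on the lines parallel to $e_k$, and sum over $k$. ∎

*Proof of Theorem 1.* Choose a compact $E'\subset E_0$ of nearly full measure on which $L_t*F\to f$ and on which (2.10) is uniform for $j\le p+1$. Take smooth functions $\chi_t$, measurable in $t$, which equal one within distance $t/3$ of $E'$, are supported within distance less than $t$ of $E'$, and satisfy $|\nabla^j\chi_t|\le C_jt^{-j}$. Put

$$k_t=\chi_t\,(\psi_t*F),\qquad g_\delta=\chi_1\,(L*F)+\int_\delta^1k_t\,\frac{dt}t. \tag{2.17}$$

Then $g_\delta=L_\delta*F$ within distance $\delta/3$ of $E'$. On the whole space we have $|\nabla^jk_t|\le Ct^{\theta-j}$ for $j\le p+1$. Hence $g_\delta$ converges uniformly to a function $g$ with compact support, and

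$$|g-g_\delta|\le C\delta^\theta,\qquad|\nabla^jg_\delta|\le C\delta^{\theta-j}\quad(\theta<j\le p+1). \tag{2.18}$$

Taking $\delta=|u|$ to estimate a difference with step $u$, we see that $g\in\Lambda^\theta$. Also $g=f$ on $E'$. This proves (a).

Put $T_\delta=\delta^{p-\theta}\Delta^{p/2}g_\delta$. For $x\in E'$, the function $\beta(t)=t^{-\theta}b(x,t)$ is bounded on $(0,\infty)$. By (α) and (2.8),

$$T_\delta(x)=\delta^{-\theta}(\Delta^{p/2}L)_\delta*F(x)=\int_0^\infty\beta(\delta s)\,s^\theta\rho(s)\,\frac{ds}s. \tag{2.19}$$

Replacing $\beta(\delta)$ by $\beta(\delta s)$ changes $\int_h^1\beta(\delta)\,d\delta/\delta$ by at most $C|\log s|$. So (2.7) gives

$$\int_h^1T_\delta(x)\,\frac{d\delta}\delta=H(\theta)\int_h^1\beta(t)\,\frac{dt}t+O(1). \tag{2.20}$$

Suppose that $\theta$ is unsaturated. Then $T_\delta=\delta\operatorname{div}v_\delta$, where

$$v_\delta=\delta^{p-1-\theta}\,\nabla\Delta^{p/2-1}g_\delta.$$

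Since $p-1>\theta$, (2.18) shows that Lemma 6 applies. As $H(\theta)\ne0$, we obtain (2.3) almost everywhere on $E'$. Since $|E\setminus E'|$ is arbitrarily small, (b) follows.

Suppose now that $\theta$ is saturated, so that $p=\theta$ and $T_\delta=\Delta^{\theta/2}g_\delta$. By (2.19), $T_\delta$ is bounded on $E'$. By (2.17),

$$|T_\delta(y)-T_\delta(x)|\le C\log\big(2+|y-x|/\delta\big).$$

Let $U(y,t)=P_t*g(y)$ be the Poisson integral of $g$. Then

$$\pm\,\partial_t^\theta U=P_t*T_t+(\Delta^{\theta/2}P_t)*(g-g_t).$$

The last term is bounded, by (2.18). Hence $\partial_t^\theta U$ is nontangentially bounded at every point of $E'$.

We use the theorems of Calderón and Stein in the following form (STEIN 1970, Chapter VII). If $W$ is harmonic in the upper half-space and $\partial_tW$ is nontangentially bounded on a set, then all first derivatives of $W$ have nontangential limits almost everywhere on that set. Applying this $\theta$ times, we find that all derivatives of $U$ of order $\theta$ have nontangential limits at almost every $x\in E'$.

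Fix such an $x$. Let $Z$ be a derivative of $g$ of order $\theta-1$, which exists and is continuous by (2.17). Put $W=P_t*Z$, and let $e$ be the nontangential limit of $\nabla_yW$ at $x$. By (2.18), $|\partial_t^2W|=|\Delta_yW|\le C/t$. Therefore

$$|Z-W+t\,\partial_tW|\le Ct.$$

Use this at $x$ and at $y$, with $t=\varepsilon|y-x|$. As $y\to x$ we obtain

$$|Z(y)-Z(x)-e\cdot(y-x)|\le\big(C_x\varepsilon+o(1)\big)|y-x|,$$

with $C_x$ independent of $\varepsilon$. Thus $Z$ is differentiable at $x$.

Finally, let $\phi$ be a smooth even probability density with compact support. The differentiability just proved gives $\Delta^{\theta/2}(\phi_\delta*g)(x)\to\Delta^{\theta/2}g(x)$. Furthermore,

$$T_\delta-\Delta^{\theta/2}(\phi_\delta*g)=\delta\operatorname{div}v_\delta,\qquad v_\delta=\delta^{-1}\,\nabla\Delta^{\theta/2-1}(g_\delta-\phi_\delta*g).$$

Write

$$g_\delta-\phi_\delta*g=(g_\delta-\phi_\delta*g_\delta)+\phi_\delta*(g_\delta-g).$$

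By (2.18) and the evenness of $\phi$, the derivatives of order $\theta-1+i$ of both terms are $O(\delta^{1-i})$ for $i=0,1,2$. So Lemma 6 applies. The left side of (2.20), divided by $\log(1/h)$, therefore tends to $\Delta^{\theta/2}g(x)$ almost everywhere on $E'$. Since $H(\theta)=c_\theta/m(\theta)$, this is (2.4). ∎

The Laplace kernel $\frac12e^{-|u|}$ has $m(z)=\Gamma(1+z)$, and so lies just on the boundary of condition (2.2). We show that the converse fails for it.

**THEOREM 2.** *Suppose that $d=1$, that $K(u)=c\exp(-|u|^a)$ with $0<a\le1$, and that $0<\theta\le2$. Then there is a probability density $f$, continuous on $[0,1]$, lying between $1/2$ and $3/2$ there and vanishing elsewhere, such that*

(a) *(1.4) holds at almost every $x$, and*

(b) *no function in $\Lambda^\theta$ agrees with $f$ on a subset of $[0,1]$ of positive measure.*

*Proof.* It suffices to treat $a=1$. Indeed, $\exp(-r^a)$ is completely monotone, so $K$ is a mixture of Laplace kernels of widths $s$, with a probability measure $\pi$. We have $\int s^\theta d\pi(s)=m(\theta)/\Gamma(1+\theta)<\infty$. A bound $C_xh^\theta$ for the Laplace bias, valid for all $h>0$, therefore passes to $K$.

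Let $a=1$ and $\lambda=1/h$, and let $\sigma(y)=(-1)^{\lfloor y\rfloor}$. The function $v=K_h*\sigma$ satisfies $v-h^2v''=\sigma$ and vanishes at the integers. Hence

$$K_h*\sigma(y)-\sigma(y)=-\frac{\cosh\lambda(y-\frac12)}{\cosh(\lambda/2)},\qquad0<y<1. \tag{2.21}$$

We shall alter $\sigma$ near its jumps so that this bias nearly disappears elsewhere.

Fix $0<\varepsilon<1/6$ and $r>0$. Let $u(\lambda)$ be continuous, even and supported in $[-r,r]$, with $0\le u\le1=u(0)$. Polynomials approximate $u$ in the norm $\sup_\lambda e^{-\varepsilon|\lambda|}|\cdot|$. This is a classical case of Bernstein's weighted approximation problem. A measure with a finite exponential moment which annihilates all polynomials has a Fourier transform that is analytic in a strip and vanishes to infinite order at zero, so the measure is zero. Taking the even part and adding a small constant, we obtain an even polynomial $P$ with

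$$P(0)=1,\qquad|P(\lambda)-u(\lambda)|\le r^\theta e^{\varepsilon|\lambda|}.$$

Let $\phi_0$ be a smooth even probability density supported in $[-\varepsilon,\varepsilon]$, and put $\phi=P(d/dy)\phi_0$. Then $\phi$ is even, $\int\phi=1$, and

$$\Phi(\lambda)=\int\phi(y)e^{\lambda y}dy\qquad\text{satisfies}\qquad|\Phi(\lambda)|\le|P(\lambda)|\,e^{\varepsilon|\lambda|}.$$

The function $w=\sigma*\phi$ is smooth and satisfies $w(y+1)=-w(y)$. It equals $\sigma$ at distance greater than $\varepsilon$ from $\mathbb Z$. At such points, convolution with $\phi$ multiplies (2.21) by $\Phi(\lambda)$. So, if $\operatorname{dist}(y,\mathbb Z)\ge3\varepsilon$, then for all $h>0$,

$$|K_h*w(y)-w(y)|\le2|\Phi(\lambda)|e^{-3\varepsilon\lambda}\le2u(\lambda)+2r^\theta e^{-\varepsilon\lambda}\le C_\varepsilon(rh)^\theta, \tag{2.22}$$

where $C_\varepsilon$ does not depend on $r$.

For $j\ge1$ take $\varepsilon_j=2^{-j-3}$, and take $r$ so small that the right side of (2.22) is at most $4^{-j}h^\theta$. Call the resulting function $w_j$. Put $s_0=1$ and $f_0=1$, and define

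$$f_j(y)=f_{j-1}(y)+2^js_j^\theta\,w_j(y/s_j).$$

Here $s_j$ is chosen so that $s_{j-1}/s_j$ is an even integer and

$$2^js_j^\theta\sup|w_j|\le2^{-j-1},\qquad s_j^{3-\theta}\sup|f_{j-1}'''|\le1.$$

The sequence $f_j$ converges uniformly. Let $f$ equal its limit on $[0,1]$ and zero elsewhere. Every added term has mean zero on $[0,1]$, so $f$ is a density with the stated bounds.

By the Borel–Cantelli lemma, almost every $x\in(0,1)$ satisfies $\operatorname{dist}(x/s_j,\mathbb Z)\ge3\varepsilon_j$ for all large $j$. For these $j$, the $j$-th term contributes at most $2^{-j}h^\theta$ to the bias. The finitely many other terms are smooth and periodic, and contribute $O(h^2)$. The effect of the truncation to $[0,1]$ is exponentially small in $1/h$ at every $x\ne0,1$. This proves (a).

Now take the third difference of $f$ with step $s_j$, at a point $y\in[0,1-3s_j]$ with $\operatorname{dist}(y/s_j,\mathbb Z)>\varepsilon_j$. The later terms have period $s_j$ and contribute nothing. The function $f_{j-1}$ contributes at most $s_j^\theta$. The $j$-th term contributes $\pm8\cdot2^js_j^\theta$. So this difference is at least $2^js_j^\theta$ in absolute value.

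Suppose that $f=g\in\Lambda^\theta$ on a set $E'\subset[0,1]$ of positive measure. The set of $y$ for which $y,\,y+s_j,\,y+2s_j,\,y+3s_j$ all lie in $E'$ has measure tending to $|E'|$. For large $j$ it therefore contains a point of the above kind. But the third differences of $g$ are $O(s_j^\theta)$. This contradiction proves (b). ∎

Theorems 1 and 2 together give an exact threshold.

**COROLLARY 3.** *Let $d=1$, $0<\theta\le2$ and $K(u)=c\exp(-|u|^a)$ with $a>0$. Conclusion (a) of Theorem 1 holds for all $F$ and $E$ satisfying (ii) if and only if $a>1$.*

We have not decided whether (2.3) remains true for $a\le1$, nor whether radial symmetry can be dropped in case (A).

## REFERENCES

ANDERSON, J. M. and PITT, L. D., (1989): Probabilistic Behaviour of Functions in the Zygmund Spaces $\Lambda^*$ and $\lambda^*$, *Proc. London Math. Soc.* (3), vol. 59, pp. 558–592.

APRAIZ, J., ESCAURIAZA, L., WANG, G. and ZHANG, C., (2014): Observability Inequalities and Measurable Sets, *J. Eur. Math. Soc.*, vol. 16, pp. 2433–2475.

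ARIMOTO, A., (1972): On the Estimation of the Probability Density of a Distribution Function, *Keio Engineering Reports*, vol. 25, no. 9, pp. 113–121.

ASH, J. M., (1967): Generalizations of the Riemann Derivative, *Trans. Amer. Math. Soc.*, vol. 126, pp. 181–199.

BARY, N. K., (1964): *A Treatise on Trigonometric Series*, Pergamon Press, Oxford.

CASTRO, A. J., LLORENTE, J. G. and NICOLAU, A., (2018): Oscillation of Generalized Differences of Hölder and Zygmund Functions, *J. Geom. Anal.*, vol. 28, pp. 1665–1686.

GACH, F., NICKL, R. and SPOKOINY, V., (2013): Spatially Adaptive Density Estimation by Localised Haar Projections, *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, pp. 900–914.

GARNETT, J. B., (1981): *Bounded Analytic Functions*, Academic Press, New York.

KERKYACHARIAN, G. and PICARD, D., (1993): Density Estimation by Kernel and Wavelets Methods: Optimality of Besov Spaces, *Statist. Probab. Lett.*, vol. 18, pp. 327–336.

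LLORENTE, J. G. and NICOLAU, A., (2014): Oscillation of Hölder Continuous Functions, *Real Anal. Exchange*, vol. 39, pp. 305–322.

MAKAROV, N. G., (1985): On the Distortion of Boundary Sets under Conformal Mappings, *Proc. London Math. Soc.* (3), vol. 51, pp. 369–384.

MARCINKIEWICZ, J. and ZYGMUND, A., (1936): On the Differentiability of Functions and Summability of Trigonometrical Series, *Fund. Math.*, vol. 26, pp. 1–43.

MARSTRAND, J. M., (1964): The $(\varphi,s)$ Regular Subsets of $n$-Space, *Trans. Amer. Math. Soc.*, vol. 113, pp. 369–392.

PARZEN, E., (1962): On Estimation of a Probability Density Function and Mode, *Ann. Math. Stat.*, vol. 33, pp. 1065–1076.

RANSFORD, T., (1995): *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge.

ROSENBLATT, M., (1956): Remarks on Some Nonparametric Estimates of a Density Function, *Ann. Math. Stat.*, vol. 27, pp. 832–837.

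SKORSKI, M., (2019): Kernel Density Estimation Bias under Minimal Assumptions, arXiv:1901.00331.

STEIN, E. M., (1970): *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton.

STEIN, E. M. and ZYGMUND, A., (1964): On the Differentiability of Functions, *Studia Math.*, vol. 23, pp. 247–283.

WIENER, N., (1932): Tauberian Theorems, *Ann. of Math.*, vol. 33, pp. 1–100.
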